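# On Posterior Contraction of Orthonormal Bayesian Factor Models under General Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

When each factor loads on more variables than there are observations, Bayesian factor analysis can be very sensitive to the prior. Ma and Liu (2022) proposed $\sqrt n$-orthonormal factors as a remedy. They proved posterior consistency for a flat slab, conditional on the true idiosyncratic variances and the true allocation of nonzero loadings, and asked for a theory of the robustness they observed under other priors. We give such a theory for the full posterior, with unknown variances. Let $G$ be the number of variables and $s$ the factor strength. For every prior on the loading matrix that satisfies a prior mass condition, however dependent its entries, the posterior of the factor space contracts at exactly the minimax rate $s^{-1/2}$ once $s$ exceeds a constant multiple of $G/n+\log(nG)$. The sample size $n$ may stay bounded. We obtain Frobenius and uniform entrywise rates for the loadings, and consistency of the factor space at every fixed $n$ larger than the number of factors. We also show that a spike-and-slab posterior recovers the individual factors and the allocation when the true loading matrix is the sparsest of its rotations.

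## 1 Introduction

Factor models explain the dependence among many variables by a few latent ones. The observations form a $G\times n$ matrix
$$
Y=B\Omega+E, \tag{1}
$$
where $B$ is a $G\times K$ loading matrix, $\Omega$ is a $K\times n$ factor matrix, and the columns of $E$ are independent $\mathcal N_G(0,\Sigma)$ with $\Sigma$ diagonal. In gene expression studies, for example, the number $s$ of variables that load on a factor can be far larger than $n$.

Ma and Liu (2022) found that in this regime normal factors, combined with independent diffuse priors on the loadings, inflate the posterior draws of $B$. They proposed to take $\Omega=\sqrt nV$, with $V$ uniform on the Stiefel manifold $St(K,n)$ of $K\times n$ matrices with orthonormal rows. Their Theorems 5.2 and 5.3 (we use the arXiv numbering) treat fixed $n$ and $s\asymp G\to\infty$. They establish posterior consistency of the row space of $V$, and of $V$ up to signs under a triangular allocation. From these they argue that the loadings are consistent as $n$ grows. The theorems give no rate. They require a flat slab and condition on the true $\Sigma$, the true number of factors and, in the sparse case, the true allocation. The simulations in that paper suggest that consistency holds for many other priors, and its discussion leaves a mathematical formulation of this as an open question.

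Other work does not answer the question. The contraction rates of Pati et al. (2014), Ohn et al. (2024) and Bhattacharya and Bhattacharya (2026) for sparse factor models contain a factor $\sqrt{s/n}$ and do not give consistency when $s\ge n$. Chattopadhyay et al. (2024) allow $s\asymp G\gg n\to\infty$, but they study an approximation that plugs in a spectral estimate of the factors. Kim and Lee (2026) analyze an exact posterior with $G\gg n\to\infty$ and correlated noise, for a specific rotation-invariant prior. Montanari and Wu (2022) find the limits of estimation at diverging aspect ratios when the prior is the true law of the loadings. For principal components, fixed-$n$ consistency and optimal rates are known (Bai, 2003; Cai and Zhang, 2018). A posterior is harder to analyze, because at bounded $n$ the prior on each of the $G$ rows never washes out. This is the setting of Neyman and Scott (1948), where a wrong prior on incidental parameters can bias the common parameter.

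We show that no such bias affects the factor space. Throughout, $\Sigma$ is unknown and has the inverse gamma prior used in Ma and Liu's sampler. Our results are as follows.

(a) Under a prior mass condition alone, the row space contracts at the rate $s^{-1/2}$. This rate cannot be improved even when $B$ and $\Sigma$ are known. If $s\ge n$, fitting too many factors costs at most a factor $\sqrt{\log s}$ (Theorem 3.1).

(b) For a large class of priors with conditionally i.i.d. rows, the row space is consistent at every fixed $n>K$. Both theorems of Ma and Liu remain true with $\Sigma$ unknown (Theorems 3.2 and 4.1).

(c) The loadings are consistent, with rates. This covers the priors of Ročková and George (2016), Ghosh and Dunson (2009) and Bhattacharya and Dunson (2011), which are those in Ma and Liu's robustness study (Theorem 3.3 and Corollary 3.4).

(d) With an unknown allocation, a spike-and-slab posterior recovers the individual factors. With a sufficiently diffuse slab it recovers the allocation exactly (Theorem 4.2).

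Section 2 specifies the model and the priors. Section 3 treats the factor space and the loadings under general priors, and Section 4 treats the sparse model. Section 5 discusses what remains open. All proofs are in the Appendix.

## 2 The orthonormal factor model and prior settings

### 2.1 The data-generating model

We write rows of matrices as column vectors. The rows of $Y$ are independent, with
$$
Y_j=\sqrt n\,V_0^Tb_{0j}+e_j,\qquad e_j\sim\mathcal N_n(0,\sigma_{0j}^2I_n),\qquad V_0\in St(K_0,n). \tag{2}
$$
Let $B_0$ have rows $b_{0j}$, and let $\lambda_{\min}$ denote the smallest singular value.

**Definition 2.1.** The truth is *regular of strength $s$* if, for a fixed constant $C_0\geq 1$ and all $j$,
$$
\|b_{0j}\|\le C_0,\qquad C_0^{-1}\le\sigma_{0j}\le C_0,\qquad \lambda_{\min}(B_0)^2\ge s,\qquad \|B_0\|_F^2\le C_0s .
$$

Ma and Liu's regular loading matrices have $s\asymp G$. As they observe, data generated with normal factors can also be put in the form (2). If the loadings are $B_*$ and the factors are $\Omega_0$, we condition on $\Omega_0$ and take $B_0=B_*S$ with $S=(\Omega_0\Omega_0^T/n)^{1/2}=I+O_P(n^{-1/2})$.

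### 2.2 Prior settings

We fit a fixed number $K\ge K_0\geq 1$ of factors. Independently, $V$ has the uniform law $m$ on $St(K,n)$, the $\sigma_j^2$ are i.i.d. Inverse-Gamma$(\eta/2,a/2)$ with fixed $\eta,a>0$, and $B\sim\Pi$. The measure $\Pi$ may depend on $(n,G)$. It may be improper, provided it is normalized so that
$$
\sup_{x_1,\dots,x_G\in\mathbb R^K}\int\prod_{j=1}^G(1+\|b_j-x_j\|^2)^{-K}\,\Pi(dB)\le1 . \tag{3}
$$
Every probability measure satisfies (3). So does a flat slab on a given allocation, after multiplication by $c^G$ for a small constant $c$.

**Definition 2.2.** The prior has *mass index* $\zeta$ if
$$
\Pi\Big(\min_O\|B-B_0O^T\|_F^2\le\zeta\Big)\ge e^{-n\zeta},
$$
where $O$ ranges over the $K\times K_0$ matrices with orthonormal columns. We then put
$$
\xi=\zeta+G/n+\log(nG).
$$

This is a prior mass condition of the usual kind (Ghosal et al., 2000). It places no restriction on dependence, symmetry, smoothness or tails.

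### 2.3 The marginal likelihood

Put $N=n+\eta$, $d=n-K$, $P_V=V^TV$, and
$$
x_j=VY_j/\sqrt n,\qquad r_j=\|(I-P_V)Y_j\|,\qquad w_j=(a+r_j^2)/n .
$$
Integrating out $\Sigma$ shows that the posterior of $(B,V)$ is proportional to $L(B,V)\,\Pi(dB)\,m(dV)$, where
$$
L(B,V)=\prod_{j=1}^G\big(w_j+\|b_j-x_j\|^2\big)^{-N/2}. \tag{4}
$$

## 3 Posterior consistency under general priors

**Notations:** The symbol $\|\cdot\|$ is the Euclidean or operator norm. Limits are taken as $G\to\infty$, and $n$ may depend on $G$. We write $\mathbb P$ for the joint law of the data and one posterior draw, and $O_P$ refers to this law. The error in the factor space is
$$
\delta=\delta(V)=\|V_0(I-P_V)\|_F .
$$
For $K=K_0$ this is the loss used by Ma and Liu. We write $O=O(V)$ for a $K\times K_0$ polar factor of $VV_0^T$. If $s_k$ are the singular values of $VV_0^T$, then $\delta^2=\sum_k(1-s_k^2)$, and therefore
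$$
\|VV_0^T-O\|_F\le\delta^2,\qquad \|O^TV-V_0\|_F^2\le2\delta^2 . \tag{5}
$$

### 3.1 Contraction of the row space of the factor matrix

The following is our main result.

**Theorem 3.1.** *There are positive constants $\kappa,c,C,M_0$, depending only on $(K,C_0,\eta,a)$, with the following property. Suppose that the truth is regular of strength $s$, that $\Pi$ satisfies (3) and has mass index $\zeta$, and that*
$$
\xi\le\kappa s. \tag{6}
$$

*(a) If $K=K_0$, then for all $M\ge M_0$ and $0<\gamma<1/2$,*
$$
\mathbb P(\delta>Ms^{-1/2})\le e^{-cMn}+o(1),\qquad
\mathbb P(\delta\le\gamma s^{-1/2})\le\frac{C}{\log(1/\gamma)} .
$$
*No estimator has a rate faster than $s^{-1/2}$ uniformly in $V_0$, even if it is given $B_0$ and the true variances.*

*(b) If $K>K_0$ and $s\ge n$, then $\delta=O_P\big(\sqrt{(\log s)/s}\big)$.*

The prior enters only through (6) and has no effect on the rate. In particular, the loadings need not be consistent. When $s\asymp G$, condition (6) can hold at a fixed $n$, and then $\delta\asymp G^{-1/2}$ although each row of $B$ remains uncertain. A prior mass argument by itself gives only $\delta^2\lesssim\xi/s$, and this bound does not tend to zero at fixed $n$.

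The sharper rate has the following source. For fixed $V$, the likelihood (4) depends on the residual $(I-P_V)Y_j$ only through its length. Whatever the prior, a draw of $B$ given $V$ therefore cannot adapt to the directions of the residuals. These directions carry the noise in the score for the row space.

Condition (6) forces $n$ to exceed a constant. For priors with conditionally i.i.d. rows, a different argument reaches every $n>K$ and needs no prior mass near the truth.

**Theorem 3.2.** *Fix $n>K\ge K_0$, $V_0$, and a sequence $(b_{0j},\sigma_{0j})_{j\ge1}$ whose first $G$ terms are regular of strength $s\asymp G$ for large $G$. Let $\theta$ have any probability distribution, possibly depending on $G$, on a fixed compact metric space. Given $\theta$, let the prior of $B$ be $\prod_j\pi_\theta(db_j)$. Assume that the measures $(1+\|b\|^2)^{-N/2}\pi_\theta(db)$ are finite and weakly continuous in $\theta$, and that none is concentrated on a proper linear subspace. Then, almost surely,*
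$$
\Pi(\delta>\epsilon\mid Y)\to0\qquad\text{for every }\epsilon>0 .
$$

Taking $\pi_\theta$ to be Lebesgue measure gives Theorem 5.2 of Ma and Liu with unknown $\Sigma$. (They allow any right-rotation invariant law for $\Omega$, but under a flat prior this choice does not affect the posterior of the row space.) The theorem also covers the Ročková–George prior with fixed penalties, and any fixed proper i.i.d. prior whose support spans $\mathbb R^K$. Its proof shows that the expected log marginal likelihood is convex in $VV_0^T$. Li and Duan (1989) used convexity in a similar spirit to recover a direction in misspecified regression.

### 3.2 Posterior distribution of the loading matrix

**Theorem 3.3.** *Assume regularity, (3) and (6), with any fixed $K\ge K_0$.*

*(a) With $\mathbb P$-probability tending to one,*
$$
s\delta^2+\sum_j\log\big(1+\|b_j-Ob_{0j}\|^2\big)\le C\xi .
$$

*(b) Suppose that $\Pi$ is a flat slab on a given allocation, or any mixture of laws with independent centered, possibly degenerate, normal rows. Then*
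$$
\|B-B_0O^T\|_F^2=O_P(\xi),\qquad
\frac{\|BB^T-B_0B_0^T\|_F}{\|B_0B_0^T\|_F}=O_P\big(\sqrt{\xi/s}\big).
$$

*(c) Suppose that $\log G=o(n)$ and that $\Pi$ is proper. Suppose also that, for some $\rho\to0$,*
$$
\Pi\big(\|b_j-x\|\le\rho\mid b_i,\ i\ne j\big)\ge e^{-n\rho^2}\quad\text{for all }j\text{ and all }\|x\|\le3C_0 .
$$
*Then, with $\mathbb P$-probability tending to one,*
$$
\max_j\|O^Tb_j-b_{0j}\|\le C\big(\rho+\sqrt{(\log G)/n}+\delta\big).
$$
*If $K=K_0$, the same bound holds for $\max_j|\sigma_j-\sigma_{0j}|$.*

Part (b) rules out magnitude inflation whenever $\xi=o(s)$. The hypotheses are easy to check for the priors in common use.

**Corollary 3.4.** *Let $s\asymp G$ and $n_0\le n\le G$, where $n_0$ is a sufficiently large constant. Let $\Pi$ be the flat prior, or the Ročková–George, Ghosh–Dunson, modified Ghosh–Dunson or Bhattacharya–Dunson prior as used by Ma and Liu (2022), with $K$ columns and fixed tuning constants (the choice $\alpha=1/G$ is allowed). Then*
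$$
\frac1G\|B-B_0O^T\|_F^2=O_P\Big(\frac{\log n}{n}\Big),\qquad
\delta=\begin{cases}O_P(G^{-1/2}),&K=K_0,\\[2pt] O_P\big(\sqrt{(\log G)/G}\big),&K>K_0.\end{cases}
$$
*For the Ročková–George prior, if $\log G=o(n)$, then also $\max_j\|O^Tb_j-b_{0j}\|=O_P\big(\sqrt{(\log G)/n}\big)$.*

The last rate is that of least squares with the true factors observed.

## 4 The sparse Bayesian factor model

We now take $K=K_0$ and ask when sparsity removes the rotation $O$. Let $\Gamma=(\gamma_{jk})$ be the feature allocation matrix.

### 4.1 Known feature allocation

**Definition 4.1.** The loadings are *nested* if each row $j$ has a type $k_j\in\{1,\dots,K\}$ and vanishes beyond column $k_j$, and the following holds for some $c>0$ and all large $G$. For each $k$, the first $k$ columns of the rows of type $k$ form a matrix with $\lambda_{\min}^2\ge cG$.

Up to the order of the rows, this is Ma and Liu's regular loading pair.

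**Theorem 4.1.** *Let $n>K$ and the truth be as in Theorem 3.2, with nested loadings. Put a flat prior on the first $k_j$ entries of $b_j$ and set the others to zero. Then, almost surely, for every $k\le K$,*
$$
\|(V_0)_{1:k}(I-P_{V_{1:k}})\|_F\to0\quad\text{in posterior probability},
$$
*where the subscript $1{:}k$ selects the first $k$ rows.*

This is their Theorem 5.3 with unknown $\Sigma$.

### 4.2 Unknown feature allocation

If the allocation is unknown, nestedness does not identify the rotation. A rotation by $45^\circ$ sends the rows $(1,0)$ and $(1,1)$ to $(1,-1)/\sqrt2$ and $(\sqrt2,0)$, which are again nested and equally sparse. We therefore need an identification condition. Identification through sparsity has been studied for a frequentist $\ell_1$ criterion by Freyaldenhoven (2020). Let $\|\cdot\|_0$ count nonzero entries, and let $\varepsilon(O)$ be the Frobenius distance from $O$ to the set of signed permutation matrices.

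**Definition 4.2.** A matrix $B_*$ is *sparsest* if, for a constant $\beta>0$:

1. its nonzero entries have modulus at least $\beta$;
2. for every orthogonal $O$ with $\varepsilon(O)>0$, at least $\|B_*\|_0+\beta G$ entries of $B_*O^T$ have modulus at least $\beta\varepsilon(O)$.

We use the Ročková–George hierarchy with a point mass spike, the spike used in Ma and Liu's consistency theory. Given $\Gamma$, the entries of $B$ are independent. An entry is zero if $\gamma_{jk}=0$ and has density $\frac{\lambda_1}2e^{-\lambda_1|b|}$ otherwise, and
$$
\gamma_{jk}\mid\theta_k\overset{ind}\sim\text{Bernoulli}(\theta_k),\qquad \theta_k=\prod_{l\le k}\nu_l,\qquad \nu_l\overset{iid}\sim\text{Beta}(\alpha,1). \tag{7}
$$

**Theorem 4.2.** *Let the truth be regular with $s\asymp G$, and let $n\to\infty$ with $n=o(G)$. Suppose that $B_0=B_*S$, where $B_*$ is sparsest and $\|S-I\|=O(n^{-1/2})$. In the prior above, let $\alpha$ and $\lambda_1$ be bounded, $\alpha\ge1/G$, and $\ell:=\log(\sqrt n/\lambda_1)=o(n)$. Let $Q$ be a signed permutation matrix nearest to $O(V)$.*

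*(a) We have*
$$
\|V-QV_0\|_F^2=O_P\Big(\frac1n+\frac{\log n}G\Big),\qquad
\frac1G\|B-B_*Q^T\|_F^2=O_P\Big(\frac{\ell}{n}\Big).
$$

*(b) If $\log G=o(n)$, then $\max_j\|b_j-Qb_{*j}\|=O_P\big(\sqrt{(\ell+\log G)/n}\big)$.*

*(c) If $\ell\ge C_1\log G$ for a sufficiently large constant $C_1$, then $\Gamma$ equals the support of $B_*Q^T$ with $\mathbb P$-probability tending to one.*

Part (a) allows a fixed slab and puts no upper bound on $G$ in terms of $n$. Part (c) applies to $\lambda_1=G^{-C_1}$ when $\log G=o(n)$. Thus a very diffuse slab, which worsens inflation under normal factors, gives exact selection under orthonormal factors. Because $S$ is allowed, the theorem also covers data generated with normal factors.

**Lemma 4.3.** *The matrix $B_*$ is sparsest in each of the following cases.*

*(i) Its nonzero entries are bounded away from zero, and for some $c>0$ each factor is the only factor of at least $\sum_j(\|b_{*j}\|_0-1)_+ +cG$ rows.*

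*(ii) It has the zero pattern of Definition 4.1 with at least $cG$ rows of each type, and its free entries are i.i.d. from a fixed density whose support is compact and excludes zero. Here the conclusion holds almost surely for all large $G$.*

## 5 Discussion

With orthonormal factors, the contraction rate of the factor space is the same for all priors that satisfy (6). This accounts for the robustness reported by Ma and Liu. Conditioning on the true variances is unnecessary, and so is conditioning on the allocation when $n\to\infty$ and the loadings are sparsest.

Several questions remain. We do not know whether the logarithm in Theorem 3.1(b) is needed. Theorem 4.2 uses the true number of factors and a growing $n$. Our proofs use independent Gaussian errors and the inverse gamma prior on the variances. Finally, our results on the Ghosh–Dunson prior concern its use with orthonormal factors, and do not cover the posterior fitted with normal factors.

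# Appendix

## A Mathematical Proofs

The constants $c,C$, and those implicit in $\lesssim$, may change from line to line and do not depend on $\kappa$. Since $s\le C_0^2G$, condition (6) implies $n\ge1/(\kappa C_0^2)$ and $s\to\infty$. Under (6) we may therefore assume that $n$ exceeds any given constant.

For $t\le1$, the set $St(K,n)$ has a Frobenius $t$-net of size at most $(C/t)^{nK}$. By homogeneity, every ball of radius $t$ has $m$-measure at least $(t/C)^{nK}$.

### A.1 Preliminary lemmas

Call row $j$ *typical* if $n\sigma_{0j}^2/4\le\|e_j\|^2\le4n\sigma_{0j}^2$. A typical row has $\|Y_j\|\le3C_0\sqrt n$. For a large constant integer $i_0$, define
$$
\mathcal B(V)=\{j:\ j\text{ is atypical or }r_j\le2^{-i_0}\sqrt n\},\qquad
w_{0j}=\frac{a+\|e_j\|^2}n,\qquad u_j=2+\frac{1+w_{0j}}{w_j}.
$$
For $j\notin\mathcal B(V)$ we have $c\le w_j\le C$ and $\|x_j\|\le C$. For every $j$ we have $w_j+\|x_j\|^2\lesssim1+w_{0j}$.

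**Lemma A.1.** *Let $n$ exceed a large constant. There is an event $\mathcal E$ of probability tending to one on which*
$$
\|E\|^2\lesssim G+n,\qquad \sum_{j\text{ atypical}}(n+\|e_j\|^2)\lesssim G/n, \tag{8}
$$
*and, simultaneously for all $V$,*
$$
|\mathcal B(V)|\lesssim\sum_{j\in\mathcal B(V)}\log u_j\lesssim\frac Gn+\log n,\qquad
\sum_{j\in\mathcal B(V)}u_j\lesssim\frac Gn+n . \tag{9}
$$
*If $\log G=o(n)$, we may also assume that all rows are typical and, when $K=K_0$, that $\mathcal B(V)$ is empty whenever $\delta(V)\le c$.*

*Proof.* The first bound in (8) is the standard bound for the norm of a Gaussian matrix. By the chi-square tail bound, $(n+\|e_j\|^2)1\{j\text{ atypical}\}$ has first and second moments at most $Ce^{-cn}\lesssim n^{-2}$. Chebyshev's inequality gives the second bound with probability at least $1-C/G$.

For $i\ge i_0$, put $N_i=8K+8^{-i}G/n$. We claim that with probability tending to one,
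$$
\#\{j\text{ typical}:r_j(V)\le2^{-i}\sqrt n\}\le N_i\qquad\text{for all }V\text{ and all }i\ge i_0 . \tag{10}
$$
Take a net of mesh $2^{-i}/(6C_0)$ and size at most $2^{2inK}$. Moving $V$ to the nearest net point changes each typical $r_j$ by at most $2^{-i}\sqrt n$. At a net point, bounding the normal density by its maximum gives
$$
P(r_j\le2^{1-i}\sqrt n)\le p_i:=(C2^{-i})^{d}.
$$
By the Chernoff bound, at least $N_i$ of these independent events occur with probability at most
$$
(eGp_i/N_i)^{N_i}\le(en8^ip_i)^{N_i}\le2^{-inN_i/2}.
$$
So (10) fails with probability at most $\sum_{i\ge i_0}2^{-2inK-i8^{-i}G/2}$. This tends to zero uniformly in $n$, by dominated convergence.

A typical row in $\mathcal B(V)$ has $u_j\lesssim\min(n,n/r_j^2)$. With $i$ ranging from $i_0$ to $i_0+\lceil\log_4n\rceil$, it follows that
$$
u_j\lesssim\sum_i4^i\,1\{r_j\le2^{-i}\sqrt n\},\qquad \log u_j\lesssim\sum_i1\{r_j\le2^{-i}\sqrt n\}.
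$$
An atypical row has $u_j\lesssim n+\|e_j\|^2$. Summing over $j$ with (8) and (10) gives (9).

If $\log G=o(n)$, a union bound shows that with probability tending to one all rows are typical and satisfy $\|(I-P_{V_0})e_j\|\ge\sqrt n/(2C_0)$. For $K=K_0$ we have $\|P_V-P_{V_0}\|\le\delta$. Hence $r_j\ge\sqrt n\{1/(2C_0)-3C_0\delta\}$, which proves the last assertion. ∎

Define
$$
D=D(B,V)=\sum_j\log\big(1+\|b_j-x_j\|^2/w_j\big).
$$

**Lemma A.2.** *Assume regularity, (3) and (6). On $\mathcal E$, with posterior probability at least $1-e^{-n\xi}$,*
$$
s\delta^2+D+\sum_j\|x_j-Ob_{0j}\|^2\lesssim\xi . \tag{11}
$$

*Proof.* Put $J=\sum_j\log(w_j/w_{0j})$ and $\Psi=J+D$. The likelihood (4) is proportional to $e^{-N\Psi/2}$. Let $P$ project onto the sum of the row spaces of $V$ and $V_0$. Then $\sum_j\|Pe_j\|^2\le2K\|E\|^2\lesssim G+n$.

With $\mu_j=\sqrt n(I-P_V)V_0^Tb_{0j}$, we have
$$
n(w_j-w_{0j})=\|\mu_j\|^2+2\mu_j^Te_j-\|P_Ve_j\|^2\ge\tfrac12\|\mu_j\|^2-3\|Pe_j\|^2 .
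$$
For $j\notin\mathcal B(V)$, use $\log(w_j/w_{0j})\ge(w_j-w_{0j})/w_j$. For $j\in\mathcal B(V)$, use $\log(w_j/w_{0j})\ge-\log u_j$ and $\|\mu_j\|^2\lesssim n$. Since $\sum_j\|\mu_j\|^2\ge ns\delta^2$, (9) gives
$$
J\ge cs\delta^2-C(G/n+\log n)\qquad\text{for all }V. \tag{12}
$$

We next bound the normalizing constant from below. Suppose that $\|B-B_0O_1^T\|_F^2\le\zeta$, where $O_1^TO_1=I$, and that $\|O_1^TV-V_0\|_F\le s^{-1/2}$. The vectors $\Delta_j=\sqrt n(V^Tb_j-V_0^Tb_{0j})$ lie in the range of $P$ and satisfy $\sum_j\|\Delta_j\|^2\lesssim n(\zeta+1)$. The $j$-th term of $\Psi$ is
$$
\log\frac{a+\|e_j-\Delta_j\|^2}{a+\|e_j\|^2}.
$$
This is at most $C(\|\Delta_j\|^2+\|Pe_j\|^2)/n$ for a typical row, and at most $\log(Cn)+\|\Delta_j\|^2/n$ for any row. So $\Psi\le C\xi$ by (8). The pairs $(B,V)$ considered have prior mass at least $e^{-n\zeta}(C\sqrt s)^{-nK}$. Hence
$$
\iint e^{-N\Psi/2}\,d\Pi\,dm\ge e^{-Cn\xi}.
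$$

Finally, (3), (12) and $\sum_jw_j\lesssim G$ give
$$
\int e^{-K\Psi}\,d\Pi\le e^{-KJ}\prod_j\max(1,w_j)^K\le e^{Cn\xi}.
$$
Therefore $\Pi(\Psi>y\mid Y)\le\exp\{Cn\xi-(N/2-K)y\}$. Taking $y$ to be a large multiple of $\xi$ and using (12) bounds the first two terms of (11). By (5), the third is at most $2\|B_0\|_F^2\delta^4+2K\|E\|^2/n\lesssim\xi$. ∎

**Lemma A.3.** *Let $z\sim\mathcal N_d(\mu,\sigma^2I)$, $r=\|z\|$ and $\tau=r\|\mu\|/\sigma^2$. Then $\mathbb E(z\mid r)=g\mu$, where*
$$
\frac{r^2}{\sigma^2(d+\tau)}\le g\le\frac{r^2}{\sigma^2d},\qquad
\mathbb E\big(e^{h^T(z-g\mu)}\mid r\big)\le e^{r^2\|h\|^2/(2d)}\quad\text{for all }h .
$$

*Proof.* Given $r$, the direction $z/r$ has the von Mises–Fisher law with natural parameter $r\mu/\sigma^2$. The log-partition function of this family has gradient $A_d(\|h\|)h/\|h\|$, where $A_d=I_{d/2}/I_{d/2-1}\in[0,1]$ is a ratio of modified Bessel functions. By convexity $A_d$ is nondecreasing. The recurrence $I_{\nu-1}(\tau)-I_{\nu+1}(\tau)=2\nu I_\nu(\tau)/\tau$ gives
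$$
\frac{A_d(\tau)}\tau=\frac1{d+\tau A_{d+2}(\tau)} .
$$
This proves the bounds on $g=r^2A_d(\tau)/(\sigma^2\tau)$, which is defined by continuity at $\tau=0$. It also shows that $A_d(\tau)/\tau$ is nonincreasing, so $A_d'(\tau)\le A_d(\tau)/\tau\le1/d$. The Hessian of the log-partition function has eigenvalues $A_d'(\tau)$ and $A_d(\tau)/\tau$. It is therefore at most $I/d$ everywhere, and Taylor's formula gives the last bound. ∎

### A.2 Proof of Theorem 3.1

Replace $\Pi$ by its average under $B\mapsto BR$, with $R$ a Haar orthogonal matrix. This preserves (3) and the mass index. Since $L(B,RV)=L(BR,V)$, it also preserves the posterior of the row space. The posterior density $p(V)$ with respect to $m$ now depends only on the row space.

For given $V$, let $W$ be a $d\times n$ matrix that completes $V$ to an orthogonal matrix. Put
$$
z_j=WY_j,\qquad \mu_j=\sqrt nWV_0^Tb_{0j},\qquad t_j=(w_j+\|b_j-x_j\|^2)^{-1}.
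$$
Let $g_j$ be the factor of Lemma A.3 for $(\mu_j,\sigma_{0j},r_j)$. Define
$$
F=\frac1{\sqrt n}\sum_jt_jb_jY_j^T,\qquad H=\sum_jt_jg_jb_jb_{0j}^T,\qquad \Xi=\frac1{\sqrt n}\sum_jt_jb_j(z_j-g_j\mu_j)^T .
$$
Then
$$
FW^T=HV_0W^T+\Xi,\qquad \|V_0W^T\|_F=\delta . \tag{13}
$$
We show that $H$ is well conditioned, and that both $\Xi$ and $FW^T$ are small.

**Step 1: the matrix $H$.** We claim that $\mathbb P(\mathcal G)\to1$, where
$$
\mathcal G=\Big\{\lambda_{\min}(H)\ge cs,\quad \sum_jt_j(\|b_j\|^2+\|x_j\|^2)\le Cs,\quad \delta\le\tfrac12\Big\}.
$$
Work on $\mathcal E$ and assume (11). Then $\delta^2\lesssim\kappa$. Write $y_j=b_j-x_j$, so that
$$
t_j\|y_j\|^2\le\min\{1,\log(1+\|y_j\|^2/w_j)\}.
$$
Thus $\sum_jt_j\|y_j\|^2\lesssim\xi$. Also,
$$
\sum_jt_j\|x_j\|^2\lesssim\sum_j\|x_j\|^2+\sum_{j\in\mathcal B(V)}u_j\lesssim s .
$$
For $s\ge n$ the last bound follows from (9) and (11). For $s<n$ we have $K=K_0$ and $G\le\kappa ns\le n^2$, so $\mathcal B(V)$ is empty by Lemma A.1. This proves the second condition in $\mathcal G$.

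By Lemma A.3, $0\le t_jg_j\lesssim t_jw_j\le1$. Moreover, $t_jg_j\ge c$ whenever $j\notin\mathcal B(V)$ and $\|y_j\|\le1$. By (9) and (11) this excludes at most $C\xi$ rows. Hence
$$
\sum_jt_jg_jb_{0j}b_{0j}^T\succeq c(s-C\xi)I .
$$
Since $w_j\le C$ for typical rows and the atypical $w_j$ sum to at most $CG/n$,
$$
\sum_j(t_jg_j)^2\|b_j-Ob_{0j}\|^2\lesssim\sum_jw_jt_j\|y_j\|^2+\sum_j\|x_j-Ob_{0j}\|^2\lesssim\xi .
$$
By the Cauchy–Schwarz inequality, $u^TO^THu\ge c(s-C\xi)-C\sqrt{s\xi}$ for every unit vector $u$. The claim follows for small $\kappa$.

**Step 2: the noise at a fixed $V$.** Fix $V$, generate $Y$ from (2), and draw $B$ from $\Pi(\cdot\mid V,Y)$. By (4), the conditional law of $B$ depends on $Y$ only through $(x_j,r_j)_{j\le G}$. Given these variables and $B$, the $z_j$ are therefore independent, with the conditional laws of Lemma A.3. The event $\mathcal G$ is determined by the conditioning variables.

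On $\mathcal G$, for any $U$ with $\|U\|_F=1$, the variable $\langle U,\Xi\rangle$ is conditionally sub-Gaussian with variance proxy at most
$$
\sum_j\frac{t_j^2\|b_j\|^2r_j^2}{nd}\le\frac1d\sum_jt_j\|b_j\|^2\lesssim\frac sn .
$$
A $1/2$-net of the unit sphere of $\mathbb R^{Kd}$ gives, for every $y>0$,
$$
\mathbb E_Y\,\Pi(\mathcal G,\ \|\Xi\|_F\ge y\mid V,Y)\le e^{Cn-cny^2/s}. \tag{14}
$$

**Step 3: the posterior density and the score.** For a $K\times d$ matrix $T$ with $\|T\|<1$, put
$$
V_T=(I-TT^T)^{1/2}V+TW .
$$
Let $V'\sim m$, and let $R$ be the orthogonal polar factor of $V'V^T$. Then $V'=RV_T$ with $T=R^TV'W^T$. By invariance, $R$ is Haar and independent of $V'W^T$, whose law is invariant under left rotations. So $T$ is distributed as a $K\times d$ block of a Haar $n\times n$ matrix.

A $p\times q$ block of such a matrix, with $p+q\le n$, has density proportional to $\det(I-TT^T)^{(n-p-q-1)/2}$ on $\|T\|<1$ (Eaton, 1989, Chapter 7). Here the exponent is $-1/2$. On $\|T\|_F\le1/2$ the density thus lies between its value at zero and twice that value. Let $v$ be its value at zero times the volume of the unit ball of $\mathbb R^{Kd}$. Then
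$$
vt^{Kd}\le m(\|T\|_F\le t)\le2vt^{Kd}\quad(t\le\tfrac12),\qquad v\ge e^{-Cn}. \tag{15}
$$
The bound on $v$ follows by taking $t=1/2$, because $\|T\|_F\le\|V'-V\|_F$.

Each base $w_j+\|b_j-x_j\|^2$ in (4) is an affine function of $V$. Concavity of the logarithm gives
$$
\log\frac{L(B,V_T)}{L(B,V)}\ge N\langle F,V_T-V\rangle\ge N\langle FW^T,T\rangle-N\|FV^T\|_F\|T\|_F^2 .
$$
On $\mathcal G$ we have $\|FV^T\|_F\le\sum_jt_j\|b_j\|\|x_j\|\le Cs$.

Let $s^{-1/2}\le\epsilon\le1/2$. For each $B$, consider the ball of radius $\epsilon/4$ centered at $(\epsilon/2)FW^T/\|FW^T\|_F$, or at zero if $FW^T=0$. On this ball, $\|T\|_F\le\epsilon$ and $\langle FW^T,T\rangle\ge\epsilon\|FW^T\|_F/4$. Since $p$ depends only on the row space, the identity $\int p\,dm=1$ can be written as an integral over $B$ and $T$. Restricting $T$ to this ball for each $B$ gives
$$
p(V)\ \mathbb E\big[1_{\mathcal G}\,e^{n\epsilon\|FW^T\|_F/4}\,\big|\,V,Y\big]\le\Lambda:=\frac{e^{Cns\epsilon^2}}{v\,\epsilon^{Kd}} . \tag{16}
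$$
This holds for every $V$ and $Y$.

**Step 4: the upper bounds.** We use the density bound to transfer (14) from a fixed $V$ to a posterior draw, as in max-information arguments (Dwork et al., 2015). Let
$$
\mathcal A=\{(V,Y):\Pi(\mathcal G\mid V,Y)\ge1/2\}.
$$
Then $\mathbb P(\mathcal A^c)\le2\mathbb P(\mathcal G^c)\to0$, and (16) gives $p(V)\le2\Lambda$ on $\mathcal A$.

On $\mathcal G$, (13) shows that $\|FW^T\|_F$ or $\|\Xi\|_F$ is at least $cs\delta$. Apply (16) in the first case and (14) in the second. For every fixed $V$ with $\delta(V)\ge\epsilon$,
$$
\mathbb E_Y\big[p(V)1_{\mathcal A}\Pi(\mathcal G\mid V,Y)\big]
\le\Lambda e^{-cns\epsilon\delta}+2\Lambda e^{Cn-cns\delta^2}
\le\frac{e^{Cns\epsilon^2-cns\epsilon\delta}}{v\,\epsilon^{Kd}} .
$$
The integral of the left side over $\{M\epsilon<\delta\le1/2\}$ with respect to $m$ is $\mathbb P(\mathcal G\cap\mathcal A,\ \delta>M\epsilon)$.

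If $K=K_0$, take $\epsilon=s^{-1/2}$. Split the region into the shells $k\epsilon<\delta\le(k+1)\epsilon$, and apply (15) in the chart centered at $V_0$, where $\delta=\|T\|_F$. The integral is at most
$$
\sum_{k\ge\lfloor M\rfloor}2(k+1)^{Kd}e^{Cn-cnk}\le e^{-c'Mn}\qquad(M\ge M_0).
$$
If $K>K_0$, take $\epsilon^2=(\log s)/s$. The integrand is then at most $e^{(C-cM)n\log s}$, which proves (b).

**Step 5: the lower bound.** Let $K=K_0$ and $\epsilon=s^{-1/2}$. In a fixed chart, let the true factor matrix be $V_T$, where $T$ has the law of Step 3 conditioned on $\|T\|_F\le\epsilon$. The Kullback–Leibler divergence of the law of $Y$ from its law at $T=0$ is at most $Cns\epsilon^2=Cn$. So the mutual information between $T$ and any randomized estimator is at most $Cn$.

If the estimator were independent of $T$, (15) would bound the probability of an error at most $\gamma\epsilon$ by $2\gamma^{Kd}$. By the data processing inequality, the actual probability is at most
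$$
\frac{Cn+\log2}{\log\{1/(2\gamma^{Kd})\}}\lesssim\frac1{\log(1/\gamma)} .
$$
This proves the minimax assertion. A posterior draw is a randomized estimator, and by right-rotation equivariance the law of its error does not depend on $V_0$. The bound therefore holds for it at every $V_0$. ∎

### A.3 Proof of Theorem 3.2

**Lemma A.4.** *Let $y\sim\mathcal N_n(\mu,I)$, $V\in St(K,n)$, $d=n-K\geq 1$ and $u=V\mu$, and fix $\|\mu\|^2=\Lambda$. The density $p_d(x,q;u)$ of $(Vy,\|y\|^2)$ depends on $(V,\mu)$ only through $u$. Let $f(x,q)$ be twice continuously differentiable in $x$ on $\{\|x\|^2\le q\}$, with $f$ and these derivatives of polynomial growth. Then, for $\|u\|^2\le\Lambda$,*
$$
\nabla_u^2\int f\,p_d=\int(\nabla_x^2f)\,p_{d+4} .
$$

*Proof.* The vector $Vy$ is normal, and $\|y\|^2-\|Vy\|^2$ is an independent noncentral chi-square variable. Thus, on $\|x\|^2<q$,
$$
p_d=(2\pi)^{-K/2}e^{u^Tx-(q+\Lambda)/2}\,\phi_d(\Lambda-\|u\|^2,\ q-\|x\|^2),\qquad
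\phi_d(\lambda,t)=\sum_{i\ge0}\frac{\lambda^it^{d/2+i-1}}{4^i2^{d/2}\,i!\,\Gamma(d/2+i)} .
$$
Termwise differentiation gives $\partial_\lambda\phi_d=\phi_{d+2}/2$ and $\partial_t\phi_{d+2}=\phi_d/2$. Hence
$$
\nabla_up_d=xp_d-up_{d+2}=-\nabla_xp_{d+2}.
$$
Locally uniformly in $u$, we have $|p_d|\lesssim(q-\|x\|^2)^{d/2-1}e^{-q/4}$. This justifies differentiation under the integral. Since $p_{d+2}$ vanishes on $\|x\|^2=q$, integration by parts gives $\nabla_u\int fp_d=\int(\nabla_xf)p_{d+2}$. Apply this identity twice. ∎

Given $\theta$, the log marginal likelihood of $V$ is $\sum_jf_\theta(x_j,\|Y_j\|^2/n)$, where
$$
f_\theta(x,q)=\log\int t^{N/2}\,\pi_\theta(db),\qquad t=(a/n+q-2b^Tx+\|b\|^2)^{-1}.
$$
In this proof constants may depend on $n$ and on the family $(\pi_\theta)$. On $\|x\|^2\le q$,
$$
\frac c{1+q}\le t\,(1+\|b\|^2)\le C(1+q),\qquad t\|b\|\le C(1+\|x\|).
$$
So $f_\theta$ and its first two $x$-derivatives are jointly continuous in $(\theta,x,q)$ and bounded by $C(1+q)$. Taking moments under the probability measure proportional to $t^{N/2}\pi_\theta(db)$, we find
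$$
\nabla_x^2f_\theta=2N\,\mathbb E(t^2bb^T)+N^2\operatorname{Cov}(tb)\succ0 .
$$
By compactness, this Hessian is bounded below uniformly over $\theta$ and bounded $q$.

Apply Lemma A.4 to $Y_j/\sigma_{0j}$ and rescale. With $A=VV_0^T$, the expectation of the $j$-th term is $h_{j,\theta}(Ab_{0j})$, where $\nabla^2h_{j,\theta}\succeq cI$ on the ball of radius $\|b_{0j}\|$. The constant is uniform in $j$ and $\theta$, because the densities $p_{d+4}$ involved form a tight family. Since $\lambda_{\min}(B_0)^2\gtrsim G$, the function
$$
M_\theta(A)=\frac1G\sum_jh_{j,\theta}(Ab_{0j})
$$
is strongly convex on $\{\|A\|\le1\}$, uniformly in $\theta$ and large $G$.

Write the singular value decomposition $A=U_1\operatorname{diag}(s_k)U_2^T$. Let $A'$ be obtained by replacing each $s_k$ with a random sign of mean $s_k$. Then $\mathbb EA'=A$ and $\mathbb E\|A'-A\|_F^2=\delta^2$. Every value of $A'$ has orthonormal columns, so it equals $V'V_0^T$ for some $V'\in St(K,n)$. Strong convexity gives
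$$
M_\theta(VV_0^T)\le\mathbb EM_\theta(A')-c\delta^2\le\max_{V'}M_\theta(V'V_0^T)-c\,\delta(V)^2 . \tag{17}
$$

The rest is a Wald argument, as in Ma and Liu's proof. Almost surely,
$$
\sup_{V,\theta}\Big|\frac1G\sum_jf_\theta(x_j,\|Y_j\|^2/n)-M_\theta(VV_0^T)\Big|\to0 .
$$
For the terms with $\|Y_j\|\le R$, this follows from uniform continuity, a finite net of $(V,\theta)$ and Kolmogorov's strong law. The other terms are bounded by $C(1+\|Y_j\|^2)1\{\|Y_j\|>R\}$. The average of these bounds is eventually small for large $R$, by the same law.

The functions $V\mapsto M_\theta(VV_0^T)$ are equicontinuous. Each is therefore within $c\epsilon^2/2$ of its maximum on a ball whose radius does not depend on $(G,\theta)$. With (17), this gives
$$
\sup_\theta\Pi(\delta>\epsilon\mid\theta,Y)\le C_\epsilon e^{-cG\epsilon^2/4}
$$
for all large $G$. Averaging over the posterior of $\theta$ completes the proof. ∎

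### A.4 Proofs of Theorem 3.3 and Corollary 3.4

*Part (a).* Put $y_j=b_j-x_j$. We have
$$
\log(1+\|b_j-Ob_{0j}\|^2)\le2\log(1+\|y_j\|^2)+2\|x_j-Ob_{0j}\|^2 .
$$
For typical rows, $\log(1+\|y_j\|^2)\lesssim\log(1+\|y_j\|^2/w_j)$. For the other rows, $\log(1+\|y_j\|^2)\le\log(1+\|y_j\|^2/w_j)+w_j$. Now apply (8) and (11).

*Part (b).* Let $B^{(j)}$ be $B$ with row $j$ halved. For $f\ge0$,
$$
\int f(B^{(j)})\,d\Pi\le2^K\int f(B)\,d\Pi .
$$
For centered normal rows and for flat slabs this follows by comparing densities, and the inequality passes to mixtures.

Put $R_j^2=w_j+\|x_j\|^2=(a+\|Y_j\|^2)/n$, which does not depend on $V$. If $\|b_j\|\ge8R_j$, then
$$
w_j+\|b_j-x_j\|^2\ge(7\|b_j\|/8)^2,\qquad w_j+\|b_j/2-x_j\|^2\le(5\|b_j\|/8)^2 .
$$
So, with $q=2^K(5/7)^N\le1/8$,
$$
\Pi(\|b_j\|>t\mid Y)\le q\,\Pi(\|b_j\|>t/2\mid Y)\qquad(t\ge8R_j).
$$
Iterating this inequality and summing over dyadic ranges gives
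$$
\mathbb E\sum_j(1+\|b_j\|^2)1\{\|b_j\|>8R_j\}\lesssim qG\lesssim G/n .
$$
Consider the rows with $\|b_j\|\le8R_j$. The atypical ones contribute at most $CG/n$ to $\|B-B_0O^T\|_F^2$, by (8). The typical ones have bounded errors, so they contribute at most $C\xi$, by (a). This proves the first bound. The second follows from $\|B_0\|^2\lesssim s\le\|B_0B_0^T\|_F$.

*Part (c).* We may assume that all rows are typical, so that $w_j\le C$ and $\|x_j\|\le3C_0$. Put $h=\rho+\sqrt{(\log G)/n}\to0$. Given $V$ and the other rows, the posterior probability of $\|b_j-x_j\|>Mh$ is at most
$$
e^{n\rho^2}\Big(\frac{w_j+h^2}{w_j+M^2h^2}\Big)^{N/2}\le e^{nh^2-c(M^2-1)nh^2}\le G^{-2}
$$
for a large constant $M$. Moreover,
$$
O^Tx_j-b_{0j}=(O^TV-V_0)Y_j/\sqrt n+V_0e_j/\sqrt n .
$$
By (5) and a Gaussian union bound, this has norm at most $C(\delta+h)$ for all $j$, with probability tending to one. The bound for the loadings follows.

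If $K=K_0$, the vectors $\Delta_j=\sqrt n(V^Tb_j-V_0^Tb_{0j})$ then satisfy $\|\Delta_j\|\lesssim\sqrt n(h+\delta)$. Given $(B,V,Y)$, the variance $\sigma_j^2$ is distributed as $(a+\|e_j-\Delta_j\|^2)/\chi_N^2$. Chi-square concentration and a union bound give the last assertion. ∎

*Proof of Corollary 3.4.* Each of the proper priors listed is a mixture of laws with independent centered normal rows. For each of them, there is a set of global hyperparameters of probability bounded below, given which the rows are independent with densities at least $c$ on $\{\|b\|\le C_0+1\}$. For the Ročková–George prior every value qualifies. For the others, restrict the column scales to $[1,2]$.

Pad the true rows with zeros if $K>K_0$. The event that every row is within $n^{-1/2}$ of the truth has prior mass at least $e^{-CG\log n}$. The same holds for the normalized flat prior. So $\zeta=CG(\log n)/n$ is a mass index. Since $n\le G$, we get $\xi\lesssim G(\log n)/n$, and (6) holds for $n\ge n_0$. Theorems 3.1 and 3.3(b) now apply. When $K>K_0$, the hypothesis $s\ge n$ was used only through $n\lesssim s$ in Step 1, and this holds here.

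For the Ročková–George prior, the conditional density of a row given the others is bounded below on bounded sets. So Theorem 3.3(c) applies with $\rho^2=C(\log n)/n$. ∎

### A.5 Proof of Theorem 4.1

Integrating (4) over the free loadings shows that, up to an additive constant, the log marginal likelihood of $V$ is
$$
-\frac12\sum_j(N-k_j)\log\big(a+\|(I-P_{V_{1:k_j}})Y_j\|^2\big).
$$
The squared norm is $\sigma_{0j}^2$ times a $\chi^2_{n-k_j}$ variable with noncentrality $n\|(I-P_{V_{1:k_j}})V_0^Tb_{0j}\|^2/\sigma_{0j}^2$. This noncentrality vanishes at $V=V_0$.

Put $\psi_q(\lambda)=\mathbb E\log(a+\sigma^2\chi_q^2(\lambda))$. The Poisson mixture representation gives $\psi_q'=(\psi_{q+2}-\psi_q)/2>0$. By continuity, this derivative is bounded below on the compact range of $(\lambda,\sigma)$ that occurs. The expected log marginal likelihood at $V_0$ therefore exceeds its value at $V$ by at least
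$$
c\sum_j\|(I-P_{V_{1:k_j}})V_0^Tb_{0j}\|^2\ \ge\ c'G\sum_k\|(V_0)_{1:k}(I-P_{V_{1:k}})\|_F^2 ,
$$
where we used Definition 4.1. The Wald argument that follows (17) applies without change. ∎

### A.6 Proof of Theorem 4.2

**The prior on $\Gamma$.** We need two facts. First, restricting every $\nu_l$ to $[1/3,1/2]$ gives $\Pi(\Gamma)\ge e^{-CG}$ for every $\Gamma$.

Second, changing one entry $\gamma_{jk}$ changes $\Pi(\Gamma)$ by a factor of at most $G^C$. To see this, let $f(\nu)$ be the probability of the other entries given $\nu$. It is a nonnegative polynomial on $[0,1]^K$ of degree at most $GK$ in each variable. Markov's inequality for polynomials gives $|\partial_lf|\le2(GK)^2\max f$. So, for large $G$, we have $f\ge\frac12\max f$ on a cube of side $G^{-3}$ at distance at least $G^{-3}$ from the boundary. On this cube $\theta_k$, $1-\theta_k$ and the prior density of $\nu$ are all at least $G^{-C}$. Hence both $\mathbb E[\theta_kf]$ and $\mathbb E[(1-\theta_k)f]$ lie between $G^{-C}\max f$ and $\max f$.

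Note that $\ell\ge\frac12\log n-C$. By the first fact, $\zeta=CG\ell/n$ is a mass index, and $\xi\lesssim G\ell/n=o(G)$. Theorems 3.1(a) and 3.3(b) give
$$
\delta=O_P(G^{-1/2}),\qquad\|B-B_0O^T\|_F^2=O_P(G\ell/n). \tag{18}
$$

**Part (a).** Write $V=O\bar V$. The frame $\bar V$ depends only on the row space, and under the prior $O$ is Haar and independent of $\bar V$. Condition on $\bar V$, and work on $\mathcal E\cap\{\delta^4\le1/n\}$, which has probability tending to one. The $w_j$ and the set $\mathcal B=\mathcal B(V)$ do not depend on $O$. By (5), (8) and the assumption on $S$,
$$
\sum_j\|x_j-Ob_{*j}\|^2\lesssim G/n\qquad\text{for every }O. \tag{19}
$$

For $I\subset\{1,\dots,K\}$, let $\pi_I$ be the prior of a row with support $I$, and put
$$
m_j(I)=\int(1+\|b-x_j\|^2/w_j)^{-N/2}\,\pi_I(db)\le1 .
$$
The conditional posterior density of $O$ is proportional to $Z(O)=\sum_\Gamma\Pi(\Gamma)\prod_jm_j(\Gamma_j)$, where $\Gamma_j$ is the support in row $j$. For $j\notin\mathcal B$,
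$$
-C-Cn\sum_{k\notin I}x_{jk}^2\ \le\ \log m_j(I)+\ell|I|\ \le\ C-cn\sum_{k\notin I}x_{jk}^2 . \tag{20}
$$
For the lower bound, integrate over the ball of radius $n^{-1/2}$ around $(x_{jk})_{k\in I}$. For the upper bound, bound the slab density by $\lambda_1^{|I|}$. With $y^2=\sum_{k\notin I}x_{jk}^2\le C$, the remaining integral is at most $Cn^{-|I|/2}(1+y^2/w_j)^{-(N-|I|)/2}$.

Put $\omega^2=1/n+(\log n)/G$. Then $Gn\omega^2=G+n\log n$ and $n\omega^2=o(\ell)$.

Suppose that $O$ is within $n^{-1/2}$ of the identity. Keep only the term of $Z(O)$ in which $\Gamma_j$ is the support of $b_{*j}$ for $j\notin\mathcal B$ and is empty for $j\in\mathcal B$. For the latter rows, $-\log m_j(\emptyset)\lesssim n\log u_j$. These $O$ have Haar measure at least $n^{-C}$. So (9), (19) and (20) give
$$
\int Z(O)\,dO\ge\exp\big(-\ell\|B_*\|_0-CGn\omega^2\big). \tag{21}
$$

For arbitrary $O$, (20) gives
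$$
\log Z(O)\le CG-\sum_{j\notin\mathcal B}\sum_k\min(\ell,cnx_{jk}^2).
$$
Use the inequality $\min(\ell,cnx^2)\ge\min(\ell,cny^2/2)-cn(x-y)^2$, together with (19) and $\ell|\mathcal B|\lesssim Gn\omega^2$. We obtain
$$
\log Z(O)\le CGn\omega^2-\Phi(O),\qquad \Phi(O)=\sum_{j,k}\min\big\{\ell,\ c'n(B_*O^T)_{jk}^2\big\}. \tag{22}
$$

Let $\varepsilon_0>0$ be a constant with $\varepsilon_0\max_j\|b_{*j}\|\le\beta/2$. If $\varepsilon(O)\ge\varepsilon_0$, then Definition 4.2 and $\ell=o(n)$ show that at least $\|B_*\|_0+\beta G$ terms of $\Phi$ equal $\ell$. If $0<\varepsilon(O)<\varepsilon_0$, the entries of $B_*O^T$ on the support of $B_*Q^T$ have modulus at least $\beta/2$ and contribute $\ell$ each. At least $\beta G$ further entries have modulus at least $\beta\varepsilon(O)$. In both cases,
$$
\Phi(O)\ge\ell\|B_*\|_0+cG\min\{\ell,n\varepsilon(O)^2\}.
$$
By (21) and (22), for fixed $M$ and large $G$, the conditional posterior probability of $\varepsilon(O)>M\omega$ is at most $\exp\{(C-cM^2)Gn\omega^2\}$. Hence $\|O-Q\|_F=O_P(\omega)$. Together with (5) and (18), this proves (a).

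**Part (b).** By the second fact about $\Pi(\Gamma)$, the conditional prior probability that row $j$ has full support, given the other rows, is at least $G^{-C}$. The slab gives mass at least $e^{-C\ell}$ to any ball of radius $n^{-1/2}$ with bounded center. So Theorem 3.3(c) applies with $\rho^2=C(\ell+\log G)/n$. Since $\delta$, $\|O-Q\|$ and $\|S-I\|$ are all $O_P(\rho)$, part (b) follows.

**Part (c).** Here $\log G=o(n)$. By Lemma A.1, part (a) and a Gaussian union bound, with probability tending to one $\mathcal B$ is empty and
$$
\max_j\|x_j-Qb_{*j}\|^2\le C(\log G)/n,
$$
where $C$ does not depend on $C_1$. Let $I_j$ be the support of $Qb_{*j}$. If $I$ omits an element of $I_j$, then (20) gives $m_j(I)/m_j(I_j)\le\exp(K\ell+C\log G-cn)$. If $I\supsetneq I_j$, the ratio is at most $\exp(C\log G-\ell)$. For large $C_1$ and $G$, both bounds are at most $e^{-\ell/2}$.

Changing one row changes $\Pi(\Gamma)$ by a factor of at most $G^{CK}$. Therefore
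$$
\Pi(\Gamma_j\ne I_j\text{ for some }j\mid V,Y)\le\big(1+2^KG^{CK}e^{-\ell/2}\big)^G-1\to0 .\qquad∎
$$

### A.7 Proof of Lemma 4.3

(i) Let $t$ be the maximum, over the columns of $O$, of the second largest modulus in the column. Each column is within $Ct$ of a signed coordinate vector. For small $t$, orthogonality forces these coordinates to be distinct. Since $\varepsilon(O)$ is bounded, it follows that $\varepsilon(O)\le Ct$ in all cases.

Every nonzero row of $B_*O^T$ has an entry bounded away from zero. The rows that load only on the factor whose column attains $t$ have a second entry of modulus at least $c\,\varepsilon(O)$. The number of nonzero rows is $\|B_*\|_0-\sum_j(\|b_{*j}\|_0-1)_+$, so the required count follows.

(ii) Put $t=c_1\varepsilon(O)$ for a small constant $c_1$, and let $I_k=\{l:\|O_{l,1:k}\|\ge t\}$. These sets increase with $k$. Since $\sum_l\|O_{l,1:k}\|^2=k$, each term is at most one and $Kt^2<1$, we have $|I_k|\ge k$.

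Suppose that $|I_k|=k$ for all $k$. After a permutation of its rows, $O$ then has all entries below the diagonal smaller than $t$ in modulus. Induction on the columns gives $\varepsilon(O)\le Ct$, which is impossible for small $c_1$. So $|I_k|>k$ for some $k$.

Fix $\vartheta>0$. The rows of each type have a density, and slabs form a Vapnik–Chervonenkis class. By the Glivenko–Cantelli theorem there is $t_0>0$ such that, almost surely for large $G$, the following holds for every $k$ and every unit $u\in\mathbb R^k$: at most a fraction $\vartheta$ of the rows of type $k$ satisfy $|u^T(b_{*j})_{1:k}|\le t_0$. Hence the number of entries of $B_*O^T$ with modulus at least $t_0t$ is at least
$$
(1-\vartheta)\sum_k|I_k|\,\#\{j:k_j=k\}\ge(1-\vartheta)(\|B_*\|_0+cG).
$$
Since $\|B_*\|_0\le KG$, a sufficiently small $\vartheta$ completes the proof. ∎
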